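# Instance-Optimal Venn Calibration in Any Dimension with Applications in Multiclass Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Venn calibration returns a set of predictions, one of which is perfectly calibrated in finite samples, yet little is known about how narrow and accurate this set can be. We answer this question for smooth, strongly convex losses in any dimension, separately for each distribution with noisy outcomes. Over all set calibrators, the smallest attainable sum of mean squared error and expected width is, up to dimension-free constants,
$$\min_k\{D(k)+k/n\},$$
where $D(k)$ is the $k$-means distortion of the Bayes prediction. The lower bound applies even to randomized calibrators designed with knowledge of the distribution. A tuning-free clustering of the model's predictions attains it, up to the model's own error. We deduce the minimax rate under squared error for every bounded outcome space, including $K$-class prediction for all $K$ and $n$. For fixed $K\ge3$, the rate is $n^{-2/(K+1)}$, and it can be attained for several bounded proper losses at once.

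## 1. Introduction

A prediction is most useful for decision-making when it can be taken at face value. Calibration formalizes this requirement: among cases that receive the same prediction, that prediction should be optimal. Point calibrators, such as histogram binning and isotonic regression, meet it only approximately at a finite sample size.

*Set calibrators* meet it exactly. They output one prediction for each possible outcome, and the prediction indexed by the true outcome is perfectly calibrated. Examples include Venn predictors (Vovk et al., 2003) and their isotonic version, Venn-Abers predictors (Vovk and Petej, 2014). Van der Laan and Alaa (2025) extended both to general losses with scalar predictions. Related constructions cover regression and predictive distributions (Allen et al., 2025; Petej and Vovk, 2026; Gavrilopoulos and Ziegel, 2026).

This guarantee is informative only if the set is narrow and accurate. Van der Laan and Alaa argue that the sets shrink when the underlying calibrator is stable, but give neither a rate nor a limit on what is achievable. Recent quantitative results concern binary isotonic regression (Rossellini et al., 2026) or the worst-case cost of auditing or achieving approximate calibration (Gopalan et al., 2024; Collina et al., 2026). Vector-valued predictions pose a further problem. They have no natural order, and combining binary Venn-Abers predictors (Manokhin, 2017) does not retain the guarantee for the whole vector.

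**Our Contributions.** We show that the cost of perfect calibration is the value of a penalized $k$-means problem. Our main result is a lower bound for *every* set calibrator at *each* distribution with noisy outcomes (Theorem 3.2). A greedy Venn calibrator matches it in any dimension (Theorem 3.1). To our knowledge, this characterization is new even for binary outcomes. We then obtain the minimax rate for an arbitrary outcome space (Theorem 3.4). For multiclass prediction, we compute this rate and show that it can be achieved for several proper losses together. We also prove that the exact Venn-Abers guarantee for all proper losses cannot extend beyond two classes with shrinking sets.

## 2. Preliminaries for set calibration

### 2.1 Notation

Let $Z=(X,Y)\sim P$ take values in a standard Borel space $\mathcal Z=\mathcal X\times\mathcal Y$. Predictions lie in a separable Hilbert space $\mathcal H$. They are scored by a loss $\ell(\theta,z)$ with gradient $\partial\ell(\theta,z)$ in $\theta$. We are given a fixed model $f:\mathcal X\to\mathcal H$ and calibration data $\mathcal C_n=(Z_1,\dots,Z_n)$, with $n\ge2$. We write $N=n+1$ and call $Z_N$ the test point.

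The Bayes predictor $f_0(x)$ minimizes $E_P[\ell(\theta,Z)\mid X=x]$. The calibration error of the model is
$$\operatorname{Cal}(f)=E_P\big\|E_P[\partial\ell(f(X),Z)\mid f(X)]\big\|^2 .$$
The letters $c,C$ denote positive universal constants. Unless stated otherwise, $\lesssim$ and $\asymp$ hide universal constants.

### 2.2 Defining set calibrators and their cost

Consider a measurable, possibly randomized rule that uses $\mathcal C_n$ to assign a prediction $V(x,y)\in\mathcal H$ to each context $x$ and candidate outcome $y$. Its prediction set is $\{V(x,y):y\in\mathcal Y\}$, and its *oracle prediction* is $V^*=V(X_N,Y_N)$. We call $V$ a *set calibrator* if, for i.i.d. data from every distribution on $\mathcal Z$,
$$\mathbb E[\partial\ell(V^*,Z_N)\mid V^*]=0\quad\text{almost surely}.\tag{1}$$
For squared error, (1) reads $\mathbb E[Y_N\mid V^*]=V^*$. With one-hot labels, this is calibration of the entire probability vector.

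We evaluate $V$ at a distribution $P$ by
$$\begin{aligned}
\operatorname{Width}(V)&=\mathbb E\sup_{y,y'}\|V(X_N,y)-V(X_N,y')\|,\\
\operatorname{MSE}(V)&=\mathbb E\|V^*-f_0(X_N)\|^2,\\
\operatorname{Reg}(V)&=\mathbb E[\ell(V^*,Z_N)-\ell(f(X_N),Z_N)].
\end{aligned}$$
Width and accuracy must be considered together. Under squared error, $V(x,y)=y$ is a set calibrator with zero oracle loss, but its set is all of $\mathcal Y$. The mean of $Y_1,\dots,Y_n,y$ gives a narrow set, but ignores the context.

### 2.3 Distribution-free calibration via taxonomies

A *taxonomy* divides the calibration points and the test point into cells, treating them exchangeably (Vovk et al., 2003). Our taxonomies do not use the outcomes of these points. If $T$ is the cell containing the test index $N$, the resulting Venn predictor is
$$V(x,y)=\operatorname*{argmin}_{\theta\in\mathcal H}\Big\{\ell(\theta,(x,y))+\sum_{i\in T\setminus\{N\}}\ell(\theta,Z_i)\Big\}.\tag{2}$$
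Using $k$ cells gives width of order at most $k/N$, while merging different predictions reduces accuracy. For $h:\mathcal X\to\mathcal H$, we measure this trade-off by
$$\Phi_n(h)=\inf_{S}\Big\{E_P\big[\operatorname{dist}(h(X),S)^2\big]+\frac{|S|}{N}\Big\},\tag{3}$$
where $S$ ranges over nonempty finite subsets of $\mathcal H$. This is a facility location objective. Clustering has been used to build taxonomies before (Zhou et al., 2014). We show that no other way of achieving (1) improves on (3) by more than a constant factor.

## 3. Optimal Venn calibration framework

### 3.1 Greedy Venn calibration for general losses

Algorithm 1 chooses cells by a variant of the greedy rule of Mettu and Plaxton (2003). Each prediction receives the smallest radius $r$ whose ball contains at least $r^{-2}$ predictions. At this scale, the sampling error of a local average matches the variation lost by averaging.

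> **Algorithm 1: Greedy Venn calibration**
>
> **Input:** calibration data $\mathcal C_n$, model $f$, loss $\ell$, context $x$.
>
> 1. Set $a_i=f(X_i)$ for $i\le n$, and $a_N=f(x)$.
> 2. Compute $r_i=\min\{r>0:r^2\,\#\{j:\|a_j-a_i\|\le r\}\ge1\}$ for each $i$.
> 3. Visit the points in increasing order of $r_i$. Make $a_i$ a center unless an earlier center lies within distance $3r_i$.
> 4. Form cells by assigning each point to its nearest center. In steps 3 and 4, break ties by a fixed measurable order on $\mathcal H$.
>
> **Output:** the set $\{V(x,y):y\in\mathcal Y\}$ given by (2).

Our analysis uses the following conditions. The constants equal to one are normalizations.

- **C1)** *Independence:* $Z_1,\dots,Z_N$ are i.i.d. from $P$.
- **C2)** *Curvature:* each $\ell(\cdot,z)$ is $\mu$-strongly convex, with $\mu\in(0,1]$, and has a $1$-Lipschitz gradient.
- **C3)** *Boundedness:* a closed set $\Theta$ of diameter at most $1$ contains the values of $f$ and the minimizer of $E_\nu\ell(\cdot,Z)$ for every distribution $\nu$. Moreover, $\|\partial\ell\|\le1$ on $\Theta\times\mathcal Z$.

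For example, C2 and C3 hold for $\ell(\theta,z)=\frac12\|\theta-y\|^2$ when $\mathcal Y\subset\mathcal H$ has diameter at most $1$ and $f$ takes values in its closed convex hull $\Theta$.

**Theorem 3.1 (Width and accuracy of greedy Venn calibration).** *Under C1–C3, Algorithm 1 is a set calibrator and satisfies*
$$\operatorname{Width}(V)\le\frac{27}{\mu}\Phi_n(f),\qquad \operatorname{Reg}(V)\le27\,\Phi_n(f)+8\sqrt{\Phi_n(f)\operatorname{Cal}(f)},$$
*and*
$$\operatorname{MSE}(V)+\operatorname{Width}(V)\le\frac C{\mu^2}\Big\{\Phi_n(f_0)+E_P\|f(X)-f_0(X)\|^2\Big\}.$$

The loss is $1$-Lipschitz on $\Theta$, so any point selected from the set has regret at most $\operatorname{Reg}(V)+\operatorname{Width}(V)$.

The bounds adapt to the geometry of the predictions. If $f$ takes $k$ values, then $\Phi_n(f)\le k/N$. If its range can be covered by $O(\delta^{-p})$ balls of radius $\delta$, then $\Phi_n(f)=O(n^{-2/(p+2)})$, regardless of the dimension of $\mathcal H$.

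**Computational considerations.** In $\mathbb R^d$, the cells can be computed in time $O(n^2(d+\log n))$ per context. One clustering serves all candidate outcomes. Under squared error, the prediction set is a translate of $\mathcal Y/|T|$, so $\mathcal Y$ need not be discretized.

### 3.2 A lower bound for every set calibrator

A general set calibrator has much more freedom than Algorithm 1. It may form cells using the outcomes, as Venn-Abers calibration does, or spread each observation randomly over many predictions. It may even be designed for the particular distribution at which it is evaluated. The next theorem shows that none of this improves the order of the cost when outcomes are noisy.

- **C4)** *Noise:* $E_P[\|\partial\ell(f_0(X),Z)\|^2\mid X]\ge\sigma^2>0$ almost surely.

For classification under squared error, C4 holds if the largest conditional class probability is bounded away from one. The other probabilities may be arbitrarily small.

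**Theorem 3.2 (The cost of perfect calibration).** *Under C1–C4, every set calibrator satisfies*
$$\operatorname{MSE}(V)+\operatorname{Width}(V)\ge c\,\sigma^{12}\,\Phi_n(f_0).$$

There is no supremum over distributions in this statement, and $c$ does not depend on $P$, $n$ or the dimension. We have not optimized the power of $\sigma$.

The proof starts from the fact that validity under all distributions forces in-sample calibration on every dataset. Vovk and Petej (2014) used this fact to characterize binary Venn predictors. It allows us to test calibration with a function built from the noise in the observed outcomes. We construct a Lipschitz test function that increases with each noise variable. To pass the test, the predictions must either move away from $f_0$ or depend on their own outcomes. The first option costs mean squared error, and the second costs width.

Lipschitz tests also underlie the distance to calibration of Błasiok et al. (2023). Turning a random field into a Lipschitz witness is a device from optimal matching (Ajtai et al., 1984). Here the witness must work in any dimension, at a scale that varies between points, and at locations that the calibrator chooses after seeing the data.

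**Corollary 3.3 (Instance optimality).** *Assume C1–C4 and $f=f_0$. With constants depending only on $\mu$ and $\sigma$,*
$$\inf_V\{\operatorname{MSE}(V)+\operatorname{Width}(V)\}\asymp\inf_V\max\{\operatorname{Reg}(V),\operatorname{Width}(V)\}\asymp\Phi_n(f_0),$$
*where the infima range over all set calibrators. Algorithm 1 attains both orders.*

In particular, a set calibrator whose oracle prediction is no worse than the Bayes predictor must have width of order at least $\Phi_n(f_0)$. If the loss depends on $z$ only through $y$, we may also replace the context $X$ by $f(X)$. The corollary then applies to every calibrated model with noisy outcomes, and shows that Algorithm 1 is optimal among methods that see only the model's predictions.

### 3.3 Minimax Venn calibration via randomized rounding

The regret bound in Theorem 3.1 depends on the miscalibration of $f$. We can remove this dependence by giving up adaptivity. Let $\mathcal N(\delta)$ be the smallest number of closed balls of radius $\delta$ covering $\Theta$. When it is finite, let $S$ be the set of their centers.

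An argument of the type used in forecast hedging (Foster and Hart, 2021) gives, for each $\theta\in\Theta$, a distribution $\pi_\theta$ on $S$ such that
$$\sum_{s\in S}\pi_\theta(s)\ell(s,z)\le\ell(\theta,z)+\delta^2/2\quad\text{for all }z.\tag{4}$$
*Rounded Venn calibration* independently assigns point $i$ to a cell drawn from $\pi_{f(X_i)}$ and then applies (2).

For the matching lower bound, take $\ell(\theta,z)=\frac12\|\theta-y\|^2$. Let $\mathcal Y\subset\mathcal H$ have diameter $1$, and let $\Theta$ be its closed convex hull. Set $\mathcal X=\Theta$ and $f(x)=x$, so that $P$ is an arbitrary joint law of a prediction and an outcome. Define
$$\varepsilon_n(\mathcal Y)=\inf_V\sup_P\max\{\operatorname{Reg}(V),\operatorname{Width}(V)\}.$$

**Theorem 3.4 (Minimax rate for every outcome space).** *Under C1–C3, rounded Venn calibration is a set calibrator with $\operatorname{Reg}(V)\le\delta^2/2$ and $\operatorname{Width}(V)\le2\mathcal N(\delta)/(\mu N)$. In the squared error setting above,*
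$$\varepsilon_n(\mathcal Y)\asymp\inf_{\delta>0}\Big\{\delta^2+\frac{\mathcal N(\delta)}{N}\Big\}.$$

Classical estimation rates balance $\delta^2$ against the logarithm of a covering number divided by $n$. Here the covering number itself appears.

For a Euclidean ball in $\mathbb R^d$, the rate is $n^{-2/(d+2)}$, uniformly in $d$. For distributional prediction on $[0,1]$, identify $y$ with the function $\mathbb 1\{y\le\cdot\}\in L^2[0,1]$. Squared error then becomes the continuous ranked probability score, and (1) becomes auto-calibration. The classical entropy estimate $\log\mathcal N(\delta)\asymp1/\delta$ for monotone functions at small scales gives the rate $(\log n)^{-2}$.

Condition C2 excludes the quantile loss. We do not obtain an instance-wise characterization for nonsmooth losses.

## 4. Applications to multiclass prediction

### 4.1 Optimal rates for the Brier score

Let $\Delta_K$ be the probability simplex with vertices $e_1,\dots,e_K$, and identify class $k$ with $e_k$. The Brier score is squared error, so Theorem 3.4 applies after rescaling by $\sqrt2$.

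**Corollary 4.1 (Multiclass minimax rate).** *For all $K\ge2$ and $n\ge2$,*
$$\varepsilon_n\asymp\begin{cases}\min\Big\{1,\dfrac{\log(1+K/\log n)}{\log n}\Big\},&n\le2^K,\\[2ex] K^{-1}n^{-2/(K+1)},&n\ge2^K.\end{cases}$$

The rate is $n^{-2/3}$ for two classes and $n^{-1/2}$ for three. For small $\varepsilon$ and $K\ge\varepsilon^{-2}$, regret and width $\varepsilon$ require $K^{\Theta(1/\varepsilon)}$ observations in the worst case. With many classes, useful guarantees must therefore come from structure in the predictions, which Algorithm 1 exploits automatically.

### 4.2 Venn calibration for several proper losses

A loss $\ell:\Delta_K\times[K]\to[0,1]$ is *proper* if reporting $p$ minimizes the expected loss when $Y\sim p$. In this subsection, calibration means $\mathbb E[e_{Y_N}\mid V^*]=V^*$, and $\operatorname{Reg}_\ell$ denotes regret under $\ell$.

Binary isotonic regression is optimal among monotone transformations for all proper losses simultaneously (Brümmer and du Preez, 2013). By exchangeability, the Venn-Abers oracle prediction has $\operatorname{Reg}_\ell\le0$ for each of them. With three classes, this property is incompatible with shrinking sets.

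**Proposition 4.2 (No exact extension of Venn-Abers).** *For each $K\ge3$, there are a model $f$ and a distribution $P_0$ with the following property for every $n$. If a set calibrator has $\operatorname{Reg}_\ell(V)\le0$ for all distributions and all bounded proper losses, then under $P_0$ its prediction set almost surely contains both $e_1$ and $e_2$.*

An approximate version does hold for any finite family of losses, with no smoothness requirement.

**Theorem 4.3 (Simultaneous multiclass Venn calibration).** *For any proper losses $\ell_1,\dots,\ell_J$ with values in $[0,1]$ and any model $f$, there is a set calibrator such that, under C1 and for every $P$,*
$$\operatorname{Width}(V)\le Cn^{-2/(K+1)},\qquad\max_j\operatorname{Reg}_{\ell_j}(V)\le Cn^{-2/(K+1)}+C\sqrt{\frac{\log J}{n}}.$$

For $K\ge3$, the first term dominates whenever $\log J\lesssim n^{(K-3)/(K+1)}$. By Corollary 4.1, its exponent cannot be improved even for the Brier score alone.

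## Impact Statement

This work is theoretical. It may help practitioners judge when an exact calibration guarantee can be informative at the available sample size.

## A. Background on facility location

Fix $a_1,\dots,a_N\in\Theta$. For $v\in\mathcal H$, let $d_k(v)$ be the $k$th smallest of the distances $\|v-a_i\|$, and define
$$r(v)=\min_{1\le k\le N}\max\{d_k(v),k^{-1/2}\},\qquad r_i=r(a_i).$$
These are the radii in Algorithm 1. The function $r$ is $1$-Lipschitz and is at most $1$ on $\Theta$. The closed ball of radius $r(v)$ about $v$ contains at least $r(v)^{-2}$ of the points. The open ball contains at most that many.

Parts (a) and (b) below are squared-distance versions of results of Mettu and Plaxton (2003) and Bădoiu et al. (2005).

**Lemma A.1.**

(a) *The set $S$ of greedy centers satisfies $\operatorname{dist}(a_i,S)\le3r_i$ and $|S|\le\frac94\sum_ir_i^2$.*

(b) *Every nonempty finite set $S$ satisfies $\sum_ir_i^2\le4|S|+6\sum_i\operatorname{dist}(a_i,S)^2$.*

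(c) *If $a_i=h(X_i)\in\Theta$ for i.i.d. contexts, then $\Phi_n(h)/103\le\mathbb E r_N^2\le6\Phi_n(h)$.*

*Proof.* (a) The distance bound holds by construction. If center $a_i$ is chosen after center $a_j$, then $\|a_i-a_j\|>3r_i\ge r_i+r_j$. Hence the closed balls $B(a_i,r_i)$ about the centers are disjoint.

Every $a_j$ in such a ball has $r_j\ge2r_i/3$. Otherwise $j$ was visited before $i$, and an earlier center lies within $r_i+3r_j<3r_i$ of $a_i$, a contradiction. Each ball therefore contributes at least $4/9$ to $\sum_jr_j^2$.

(b) Assign each point to a nearest element of $S$. Suppose $s$ receives $m\ge1$ points, at mean squared distance $b^2$. At least half of them lie within $\sqrt2\,b$ of $s$, so $r(s)^2\le2b^2+2/m$. Since $r_i^2\le2r(s)^2+2\|a_i-s\|^2$, these points contribute at most $4+6mb^2$. Sum over $s$.

(c) The upper bound follows from (b) and exchangeability. For the lower bound, let $r'$ and $S'$ be the radius function and greedy centers of the first $n$ points.

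We have $r'\le\sqrt2\,r$ on $\Theta$. Indeed, if $r(v)<1$, its closed ball contains at least two points, and deleting one leaves at least half. If $r(v)=1$, use $r'(v)\le1$.

Some $j\le n$ has $\|a_j-a_N\|\le r'(a_N)$, and then $r'(a_j)\le2r'(a_N)$. By (a),
$$\operatorname{dist}(a_N,S')^2\le49\,r'(a_N)^2\le98\,r_N^2,\qquad|S'|\le\tfrac92\sum_ir_i^2.$$
Since $S'$ is independent of $a_N$,
$$\Phi_n(h)\le\mathbb E\big[\operatorname{dist}(a_N,S')^2+|S'|/N\big]\le103\,\mathbb Er_N^2.\qquad\blacksquare$$

## B. Proofs

### B.1 Proofs for greedy Venn calibration

The calibration claim in the next lemma is the usual exchangeability argument, as in Theorem 3.1 of van der Laan and Alaa (2025).

**Lemma B.1.** *Assume C1–C3. Suppose that cells, and a representative for each cell, are chosen exchangeably from the contexts and independent randomness. Let $k$ be the number of nonempty cells and $c_i$ the representative of the cell containing $i$. Then (2) is a set calibrator, and*
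$$\operatorname{Width}(V)\le\frac{2\,\mathbb Ek}{\mu N},\qquad\mathbb E[\ell(V^*,Z_N)-\ell(c_N,Z_N)]\le0.$$

*Proof.* Let $\theta_i$ minimize the total loss in the cell of $i$, using the true outcomes. Thus $\theta_N=V^*$. For every bounded measurable $\varphi:\mathcal H\to\mathbb R$, summing cell by cell gives
$$\sum_i\varphi(\theta_i)\partial\ell(\theta_i,Z_i)=0,\qquad\sum_i\{\ell(\theta_i,Z_i)-\ell(c_i,Z_i)\}\le0.$$
The terms within each sum are identically distributed. Taking expectations proves (1) and the loss bound.

The objective defining $V(x,y)$ is $\mu|T|$-strongly convex. Its gradient at $V(x,y')$ is a difference of two loss gradients and has norm at most $2$. Hence $\|V(x,y)-V(x,y')\|\le2/(\mu|T|)$. Exchangeability gives $\mathbb E[1/|T|]=\mathbb Ek/N$. $\blacksquare$

*Proof of Theorem 3.1.* Use the centers as representatives. By Lemma A.1,
$$\mathbb Ek/N\le\tfrac{27}2\Phi_n(f),\qquad\mathbb E\|c_N-f(X_N)\|^2\le54\,\Phi_n(f).\tag{5}$$
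Lemma B.1 gives calibration and the width bound. Together with smoothness, it also gives
$$\operatorname{Reg}(V)\le\mathbb E\langle\partial\ell(f(X_N),Z_N),c_N-f(X_N)\rangle+\tfrac12\mathbb E\|c_N-f(X_N)\|^2.$$
The predictions $f(X_1),\dots,f(X_N)$ determine $c_N$. Conditioning on them and applying Cauchy–Schwarz bounds the first term by $\sqrt{54\Phi_n(f)\operatorname{Cal}(f)}$. This proves the regret bound.

Given the contexts, the vectors $\xi_i=\partial\ell(f_0(X_i),Z_i)$ are independent and centered, with norms at most $1$. For a cell $T$ with center $s$ and fitted value $\theta_T$, C2 gives
$$\mu\|\theta_T-s\|\le\Big\|\frac1{|T|}\sum_{i\in T}\partial\ell(s,Z_i)\Big\|\le\Big\|\frac1{|T|}\sum_{i\in T}\xi_i\Big\|+\frac1{|T|}\sum_{i\in T}\|s-f_0(X_i)\|.$$
The average of the $\xi_i$ has conditional second moment at most $1/|T|$. Therefore
$$\sum_{i\in T}\mathbb E\big[\|\theta_T-f_0(X_i)\|^2\mid X_1,\dots,X_N\big]\le\mu^{-2}\Big(4+6\sum_{i\in T}\|s-f_0(X_i)\|^2\Big).$$
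Summing over cells and using (5) yields
$$\operatorname{MSE}(V)\le C\mu^{-2}\{\Phi_n(f)+E_P\|f-f_0\|^2\}.$$
Finally, (3) implies $\Phi_n(f)\le2\Phi_n(f_0)+2E_P\|f-f_0\|^2$. $\blacksquare$

### B.2 Proofs for the lower bound

We may assume that $V$ first permutes its calibration data uniformly at random. This changes neither its validity nor its cost. Given $z_1,\dots,z_N$, let $Q_j$ be the prediction at $z_j$ when the other $n$ points serve as calibration data. Each $Q_j$ uses its own random seed.

**Lemma B.2 (Validity forces in-sample calibration).** *For every dataset $z_1,\dots,z_N$ and every bounded measurable $F:\mathcal H\to\mathbb R$,*
$$\sum_{j=1}^N\mathbb E_{\mathrm{seeds}}[F(Q_j)\,\partial\ell(Q_j,z_j)]=0.$$

*Proof.* We use the completeness argument of Halmos (1946). For fixed $F$, the left side is a symmetric function $H(z_1,\dots,z_N)$. By (1), it has mean zero under i.i.d. sampling from $\sum_ip_i\delta_{z_i}$, for every probability vector $p$. This mean is a homogeneous polynomial in $p$, so all its coefficients vanish. The coefficient of $p_1\cdots p_N$ is $N!\,H(z_1,\dots,z_N)$. $\blacksquare$

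Since the identity holds for every dataset and every $F$, we may choose $F$ after seeing the data, provided it does not depend on the seeds.

*Proof of Theorem 3.2.* We may assume that the MSE and width are finite. Condition on $X_1,\dots,X_N$ until the last line. Put $a_j=f_0(X_j)$, and define $r(\cdot)$ and $r_j$ from these points as in Appendix A.

Let $Y_j'$ be a conditionally independent copy of $Y_j$. Let $Q_j'$ be the prediction obtained by replacing $Y_j$ with $Y_j'$, keeping the other data and the seed fixed. Set
$$m_j=\mathbb E\|Q_j-a_j\|^2,\qquad w_j=\mathbb E\|Q_j-Q_j'\|.$$
Both predictions belong to the same prediction set. Thus, after averaging over contexts, $m_j$ equals the MSE and $w_j$ is at most the width. We will prove
$$\sum_jr_j^2\le C\sigma^{-12}\sum_j(m_j+w_j).\tag{6}$$

**Step 1: Reduce the noise to one dimension.** Let $\xi_j=\partial\ell(a_j,Z_j)$, and define $\xi_j'$ similarly using $Y_j'$. These vectors are centered and have norms at most $1$. By C4, there is a finite-dimensional subspace whose orthogonal projection $\Pi$ satisfies $\mathbb E\|\Pi\xi_j\|^2\ge\sigma^2/2$ for all $j$.

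Let $g$ be an independent standard Gaussian vector in this subspace, and put
$$\zeta_j=\langle g,\xi_j\rangle,\qquad\zeta_j'=\langle g,\xi_j'\rangle,\qquad D_j=\zeta_j-\zeta_j'.$$
Given $g$, the $\zeta_j$ are independent and centered, and $\mathbb E\zeta_j^2\le1$. Given everything except $g$, the variable $D_j$ is centered Gaussian with variance at most $4$. Writing $\mathbb E_g$ for integration over $g$, we have
$$\mathbb ED_j^2\ge\sigma^2,\qquad\mathbb E_g|D_j|\le2,\qquad\mathbb E_gD_j^2\le4,\qquad\mathbb ED_j^4\le48.\tag{7}$$

**Step 2: Build a locally regular random field.** Let $\rho_i=r_i/4$ and define
$$\kappa_i(v)=\rho_i^2\Big(1-\frac{\|v-a_i\|^2}{\rho_i^2}\Big)_+^2,\qquad G(v)=\sum_i\zeta_i\kappa_i(v).$$
Let $B_j$ be the closed ball of radius $\rho_j$ about $a_j$, and put
$$M_j=\frac{|G(a_j)|}{r_j}+\sup_{v\in B_j}\|\nabla G(v)\|.$$
We claim that, for a universal constant $C_0\ge1$,
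$$\mathbb EM_j\le C_0.\tag{8}$$

Only indices in $I=\{i:\|a_i-a_j\|\le\rho_i+\rho_j\}$ contribute on $B_j$. Since $r$ is $1$-Lipschitz, each $i\in I$ satisfies
$$\tfrac35r_j\le r_i\le\tfrac53r_j,\qquad\|a_i-a_j\|\le\tfrac23r_j.$$
Consequently $|I|\le r_j^{-2}$, and $\mathbb EG(a_j)^2\le\sum_{i\in I}\rho_i^4\le r_j^2$. This controls the first term of $M_j$.

For the gradient, write $v=a_j+r_jt$ and $a_i=a_j+r_jb_i$, where $\|t\|\le1/4$ and $\|b_i\|\le2/3$. For $\|u\|\le1$, define
$$\alpha_i=\|t-b_i\|^2,\qquad\beta_i=\langle t-b_i,u\rangle,\qquad h_i=(1-\alpha_ir_j^2/\rho_i^2)_+\,\beta_i.$$
Then $\langle\nabla G(v),-u\rangle=4r_j\sum_{i\in I}\zeta_ih_i$. Since $r_j^2/\rho_i^2\le45$ and $|\beta_i|\le1$, the increments between any two values of $(t,u)$ satisfy
$$(\Delta h_i)^2\le46^2\{(\Delta\alpha_i)^2+(\Delta\beta_i)^2\}.$$

Let $\gamma_i,\gamma_i'$ be independent standard Gaussians. We first apply Gaussian symmetrization conditionally on $g$. We then condition on the $\zeta_i$ and apply the Sudakov–Fernique inequality: a centered Gaussian process with smaller increment variances has a smaller expected supremum (Vershynin, 2018, Theorem 7.2.11). This gives
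$$\begin{aligned}
\mathbb E\sup_{t,u}\sum_{i\in I}\zeta_ih_i
&\le\sqrt{2\pi}\,\mathbb E\sup_{t,u}\sum_{i\in I}\gamma_i\zeta_ih_i\\
&\le46\sqrt{2\pi}\,\mathbb E\sup_{t,u}\sum_{i\in I}\zeta_i(\gamma_i\alpha_i+\gamma_i'\beta_i).
\end{aligned}$$
Expanding $\alpha_i$ and $\beta_i$ bounds the last supremum by the sum of the norms of
$$\sum_I\gamma_i\zeta_i,\quad\sum_I\gamma_i\zeta_ib_i,\quad\sum_I\gamma_i\zeta_i\|b_i\|^2,\quad\sum_I\gamma_i'\zeta_i,\quad\sum_I\gamma_i'\zeta_ib_i.$$
Each has expected norm at most $|I|^{1/2}\le1/r_j$. Multiplying by $4r_j$ proves (8).

**Step 3: Make the field globally Lipschitz.** Set $A=768C_0/\sigma^4$. Let $\overline G(u)$ be $G(u)$ truncated to $[-Ar(u),Ar(u)]$, and define
$$F(v)=\inf_{u\in\mathcal H}\{\overline G(u)+14A\|u-v\|\}.$$
For each realization, $F$ is bounded and has four properties.

1. It is $14A$-Lipschitz.
2. Its value at each $v$ is nondecreasing in each $\zeta_i$.
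3. It satisfies $|F(v)|\le Ar(v)$ for all $v$.
4. If $M_j\le A/2$, then $F(v)=G(v)$ whenever $\|v-a_j\|\le r_j/8$.

The first is immediate. The second holds because $\kappa_i\ge0$, and truncation and infima preserve order. For the third, take $u=v$ for the upper bound. The lower bound follows from
$$\overline G(u)+14A\|u-v\|\ge-Ar(v)+13A\|u-v\|.\tag{9}$$

For the fourth, suppose $M_j\le A/2$. On $B_j$, we have $|G|\le Ar_j/2$ and $r\ge3r_j/4$, so no truncation occurs. Moreover, $G$ is $A/2$-Lipschitz there. Hence the infimum over $u\in B_j$ equals $G(v)$. For $u\notin B_j$, we have $\|u-v\|\ge r_j/8$ and $r(v)\le9r_j/8$. The right side of (9) is then at least $Ar_j/2\ge G(v)$.

**Step 4: Show that the test correlates with the noise.** Let $F^{(j)}$ and $M_j'$ denote $F$ and $M_j$ recomputed with $\zeta_j'$ in place of $\zeta_j$. Define $L_j=\mathbb E[\zeta_jF(Q_j)]$.

Given $g$, the variable $\zeta_j'$ is centered and independent of $F(Q_j)$. Hence $L_j=\mathbb E[D_jF(Q_j)]$. Exchanging $Y_j$ and $Y_j'$ also gives $L_j=-\mathbb E[D_jF^{(j)}(Q_j')]$. Adding the two expressions,
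$$2L_j=\mathbb E\big[D_j\{F(Q_j)-F^{(j)}(Q_j)\}\big]+\mathbb E\big[D_j\{F^{(j)}(Q_j)-F^{(j)}(Q_j')\}\big].$$
The predictions do not depend on $g$. Property 1 and (7) therefore bound the second term below by $-28Aw_j$.

By property 2, the first integrand is always nonnegative. On the event
$$\Omega_j=\{M_j\le A/2,\ M_j'\le A/2,\ \|Q_j-a_j\|\le r_j/8\},$$
property 4 shows that it equals $D_j^2\kappa_j(Q_j)$, which is at least $D_j^2r_j^2/32$. By (7), (8), and the Cauchy–Schwarz and Markov inequalities,
$$\mathbb E[D_j^2\mathbb 1_{\Omega_j}]\ge\sigma^2-\sqrt{48\cdot\frac{4C_0}{A}}-4\cdot\frac{64m_j}{r_j^2}=\frac{\sigma^2}2-\frac{256m_j}{r_j^2}.$$
Thus
$$2L_j\ge\frac{\sigma^2r_j^2}{64}-8m_j-28Aw_j.\tag{10}$$

**Step 5: Apply calibration.** Apply Lemma B.2 conditionally on the data and $g$, and take the inner product with $g$. This gives
$$\sum_jL_j=\sum_j\mathbb E\big[F(Q_j)\langle g,\xi_j-\partial\ell(Q_j,Z_j)\rangle\big].$$
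By property 3, $|F(Q_j)|\le A(r_j+\|Q_j-a_j\|)$, a bound that does not involve $g$. By C2,
$$\mathbb E_g|\langle g,\xi_j-\partial\ell(Q_j,Z_j)\rangle|\le\|Q_j-a_j\|.$$
It follows that $\sum_jL_j\le A\sum_j(r_j\sqrt{m_j}+m_j)$. Combine this with (10) and
$$2Ar_j\sqrt{m_j}\le\frac{\sigma^2r_j^2}{128}+\frac{128A^2m_j}{\sigma^2}$$
to obtain
$$\frac{\sigma^2}{128}\sum_jr_j^2\le\Big(\frac{128A^2}{\sigma^2}+2A+8\Big)\sum_jm_j+28A\sum_jw_j.$$
Since $\sigma\le1$, this proves (6). Averaging over the contexts and applying Lemma A.1(c) completes the proof. $\blacksquare$

*Proof of Corollary 3.3.* The upper bounds follow from Theorem 3.1, since $\operatorname{Cal}(f_0)=0$. The first lower bound is Theorem 3.2.

For the second, write $\xi=\partial\ell(f_0(X_N),Z_N)$. Strong convexity gives
$$\ell(V^*,Z_N)-\ell(f_0(X_N),Z_N)\ge\langle\xi,V^*-f_0(X_N)\rangle+\tfrac\mu2\|V^*-f_0(X_N)\|^2.$$
If the MSE is infinite, so is the regret. Otherwise, replace $V^*$ in the inner product by $V(X_N,Y_N')$. The resulting term has mean zero, and the replacement changes the expectation by at most the width. Hence $\operatorname{Reg}\ge\frac\mu2\operatorname{MSE}-\operatorname{Width}$, and
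$$3\max\{\operatorname{Reg},\operatorname{Width}\}\ge\operatorname{Reg}+2\operatorname{Width}\ge\tfrac\mu2(\operatorname{MSE}+\operatorname{Width}).$$
Apply Theorem 3.2. $\blacksquare$

### B.3 Proofs for minimax Venn calibration

*Proof of Theorem 3.4.* Fix $\theta\in\Theta$. For a finitely supported distribution $\nu$ on $\mathcal Z$, choose $s\in S$ within $\delta$ of its risk minimizer. By smoothness,
$$E_\nu\ell(s,Z)\le E_\nu\ell(\theta,Z)+\delta^2/2.$$
The finite minimax theorem gives (4) on every finite subset of $\mathcal Z$. Compactness of the set of distributions on $S$ then gives (4) on all of $\mathcal Z$. The correspondence of feasible distributions has a closed graph and nonempty compact values, so $\pi_\theta$ can be chosen measurably. Lemma B.1, with $k\le|S|$, gives the upper bounds.

For the lower bound, let $\Psi$ denote the infimum in the theorem and set $\delta^2=\Psi/2$. Then $\mathcal N(\delta)\ge N\delta^2$. A maximal separated set is a cover, so $\Theta$ contains $M=\lceil N\delta^2\rceil$ points $u_1,\dots,u_M$ at mutual distances greater than $\delta$. After a small perturbation, each is the mean of a finitely supported distribution $\nu_k$ on $\mathcal Y$.

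Choose $y_+,y_-\in\mathcal Y$ at distance at least $1/2$. Let $X$ be uniform on the points
$$a_k=\tfrac12u_k+\tfrac14(y_++y_-).$$
Given $X=a_k$, draw $Y$ from $\nu_k$ with probability $1/2$, and set it equal to each of $y_\pm$ with probability $1/4$. Then $f=f_0$, and C4 holds with $\sigma^2=1/32$.

Consider any set $S$ in (3). If $|S|\ge M/2$, its penalty is at least $\delta^2/2$. Otherwise, at least half the $a_k$ are at distance at least $\delta/4$ from $S$, because they are more than $\delta/2$ apart. Thus $\Phi_n(f_0)\ge\delta^2/32=\Psi/64$. Apply Corollary 3.3. $\blacksquare$

### B.4 Proofs for multiclass prediction

*Proof of Corollary 4.1.* Let $\eta(M)$ be the smallest radius for which $M$ Euclidean balls cover $\Delta_K$. Theorem 3.4 gives
$$\varepsilon_n\asymp\inf_M\{\eta(M)^2+M/n\}.$$
Schütt (1984) shows that, for $1\le M\le16^d$, the corresponding squared radius for the unit $\ell_1$ ball $B_1^d$ has order
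$$\min\Big\{1,\frac{\log(1+d/\log(2M))}{\log(2M)}\Big\}.\tag{11}$$
We have $\Delta_K\subset B_1^K$. Conversely, its projection $U$ onto the first $K-1$ coordinates satisfies $B_1^{K-1}\subset U-U$. A cover of $\Delta_K$ by $M$ balls therefore gives a cover of $B_1^{K-1}$ by $M^2$ balls of twice the radius. Thus $\eta(M)^2$ has order (11), with $d=K$, whenever $M\le2^K$.

Suppose $n\le2^K$. Taking $M=\lceil\sqrt n\rceil$ gives the upper bound. For the lower bound, either $M\ge n$ or $\eta(M)\ge\eta(n)$.

Now suppose $n\ge2^K$. Comparing the volume $1/(K-1)!$ of $U$ with that of a ball gives
$$\eta(M)^2\gtrsim K^{-1}M^{-2/(K-1)}\quad\text{for all }M.$$
The reverse inequality holds for $M\ge2^{K/9}$. Indeed, (11) gives a cover by $\lceil2^{K/9}\rceil$ balls of radius $C/\sqrt K$. We refine each within the affine hull of $\Delta_K$, using the fact that a $d$-dimensional unit ball is covered by $m$ balls of radius $3m^{-1/d}$.

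The two terms in the infimum balance at $M=\lceil(n/K)^{(K-1)/(K+1)}\rceil$, which is at least $2^{K/9}$. Their common order is $K^{-1}n^{-2/(K+1)}$. $\blacksquare$

*Proof of Proposition 4.2.* Work in the face spanned by $e_1,e_2,e_3$, with barycenter $p_0$. Let the context $u$ range over a short arc of unit vectors parallel to this face, centered at $(e_2-e_1)/\sqrt2$. Put
$$f(u)=p_0+u/10,\qquad b_u(p)=\langle u,p-p_0\rangle-1/10.$$
For a sufficiently short arc, $b_u(e_1)<0<b_u(e_2)$. Also, $b_u(f(u'))\ge0$ exactly when $u'=u$. The loss
$$\ell_u(p,y)=-b_u(e_y)\,\mathbb 1\{b_u(p)\ge0\}$$
is proper and can be rescaled to $[0,1]$.

Under $P_0$, let the context be uniform on the arc and let $Y=1$. Let $P_u$ be the equal mixture of $P_0$ and the point mass at $(u,2)$. Under $P_u$, the model almost surely attains the smallest possible value of $\ell_u$ for the realized label. Nonpositive regret forces $V^*$ to do the same. Therefore $V^*$ determines $Y_N$, and calibration implies $V^*=e_{Y_N}$ almost surely.

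The law $P_u^N$ dominates a positive multiple of the law with $\mathcal C_n\sim P_0^n$ and $Z_N=(u,2)$. Hence, for each $u$, we have $V(u,2)=e_2$ almost surely when $\mathcal C_n\sim P_0^n$. Calibration under $P_0$ also gives $V(X_N,1)=e_1$ almost surely. Integrating over $u$ proves the claim. $\blacksquare$

*Proof of Theorem 4.3.* We first construct a small set of forecasts for one proper loss, in the spirit of Dudley's (1974) approximation of convex bodies. Write $\ell(p)\in[0,1]^K$ for the loss vector, and let $\Pi$ project onto the vectors with coordinate sum zero. Define
$$R(p,s)=\langle p,\ell(s)-\ell(p)\rangle\ge0,\qquad\psi(p)=\sqrt K\,p-\Pi\ell(p)/\sqrt K.$$
The inequality $\|a+b\|^2\ge4\langle a,b\rangle$ gives
$$\|\psi(p)-\psi(s)\|^2\ge4\{R(p,s)+R(s,p)\}.$$
The image of $\psi$ lies in an affine space of dimension $K-1$, within distance $1$ of $\sqrt K\Delta_K$. By (11), it is covered by $2^K$ balls of radius $C$.

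For $0<\varepsilon\le1$, a maximal $2\sqrt\varepsilon$-separated subset of this image therefore yields a set $S\subset\Delta_K$ with
$$|S|\le(C_1/\varepsilon)^{(K-1)/2},\qquad\min_{s\in S}R(p,s)\le\varepsilon\quad\text{for all }p,$$
where $C_1$ is universal. By properness and the minimax theorem, each forecast $p$ has a rounding distribution $\pi_p$ on $S$ satisfying
$$\sum_s\pi_p(s)\ell(s,y)\le\ell(p,y)+\varepsilon\quad\text{for all }y.\tag{12}$$
Take $\varepsilon=C_1n^{-2/(K+1)}$, so that $|S|\le n^{(K-1)/(K+1)}$. If $\varepsilon>1$, the theorem already holds with a single cell.

Use the first $m=\lfloor n/2\rfloor$ observations to run exponential weights over the $J$ losses. At round $t$, let $\lambda_t$ be the current weights. Construct $S_t$ and $\pi^t$ as above for the proper loss $\sum_j\lambda_{t,j}\ell_j$. Assign loss $j$ the gain
$$\Gamma_{t,j}=\sum_s\pi^t_{f(X_t)}(s)\ell_j(s,Y_t)-\ell_j(f(X_t),Y_t)\in[-1,1].$$
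By (12), $\sum_j\lambda_{t,j}\Gamma_{t,j}\le\varepsilon$. For gains in $[-1,1]$, exponential weights has regret at most $\sqrt{2m\log J}$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Thus
$$\max_j\frac1m\sum_{t=1}^m\Gamma_{t,j}\le\varepsilon+\sqrt{\frac{2\log J}m}.\tag{13}$$

Choose $\tau$ uniformly from $[m]$. Since $\pi^t$ depends only on earlier observations, taking expectations in (13) bounds the regret of rounding by $\pi^\tau$ on a fresh observation, for every $\ell_j$.

Use $\pi^\tau$ to assign the remaining observations and the test point to cells. For each candidate label, output the label frequencies in the test cell. Conditionally on the first $m$ observations and $\tau$, the proof of Lemma B.1 gives calibration and width at most $\sqrt2\,|S_\tau|/(n-m+1)$. Within each cell, the label frequencies minimize every proper loss. By exchangeability, the oracle prediction therefore has no larger expected loss than the rounded forecast, for each $j$. Together with (13), this proves both bounds. $\blacksquare$
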